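# A Short Proof of the Tight Lower Bound for Honest Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Yang's lower bound for learning $d$ concepts whose pairwise correlations are all close to a number $\lambda\le 1/2$. It asserts that an algorithm using an honest SQ-oracle needs $d/(300\log d)$ samples. We show that the assertion is false in this generality, and we give a short, elementary proof of the correct bound, $d/(10\sqrt{1+|\lambda|d})$. For uncorrelated concepts this is $d/10$, which is stronger than the original claim. We also construct, for every $\lambda\in[0,1/2]$, classes that meet our bound up to a constant factor. At $\lambda=1/2$ they can be learned with $O(\sqrt d)$ samples. Our proof thus recovers Yang's theorem throughout the range of $\lambda$ in which it holds, up to a constant factor in the endpoint of that range.

## 1 Introduction

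### 1.1 The Honest Statistical Query Model

In Kearns's Statistical Query (SQ) model [K93], a learner obtains its information by asking how likely a labeled example is to have a given property. Kearns's oracle may perturb each answer adversarially. The *honest* oracle of Yang [Y01] instead reports an empirical average over fresh examples, and the learner pays for each example drawn. Equivalently, the learner sees one bit of its choice about each example. In this form the model goes back to Ben-David and Dichterman [BD98].

### 1.2 Lower Bounds on the Honest Model

Blum et al. [BFJ+94] showed that many nearly uncorrelated concepts make a class hard to learn from an adversarial oracle. Szörényi [S09] later simplified the proofs for that oracle. For the honest oracle and $d$ uniformly correlated concepts, Yang proved a bound of order $\sqrt d$ in [Y01]. He then stated the following improvement, whose terms are defined in Section 2.

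**Yang's Statement ([Y03, Theorem 1]).** *Let $\mathcal F$ have SQ-dimension $d>200$ at correlation $\lambda\le 1/2$, and assume*

$$24(\epsilon+\delta+1/d)\le 1-\lambda-1/d^3. \tag{1}$$

*Then learning $\mathcal F$ from an honest SQ-oracle with accuracy $\epsilon$ and confidence $\delta$ requires a total sample count of at least $d/(300\log d)$.*

The argument in [Y03] takes twelve lemmas. It follows the KL-divergences between all pairs of targets. These can be infinite for biased queries, so it sorts queries into three types and handles the last type by a simulation with a new kind of oracle. (The same paper contains a separate spectral bound for the adversarial oracle, which we do not treat.)

Feldman et al. [FGR+17, Section 6.2] take another route to honest lower bounds. They simulate the honest oracle by an adversarial oracle with variance-dependent tolerance, and then prove a statistical-dimension bound for the latter. Reyzin's survey [R20, Theorem 15] states an $\Omega(d)$ bound for nearly uncorrelated concepts and credits Yang and Feldman et al. We therefore claim no priority for the order of the bound at $\lambda=0$.

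### 1.3 Our Contributions

Yang's Statement cannot be proved as written, because it is false. We prove the best possible replacement, up to a constant factor.

Theorem 1 gives the lower bound $d/(10\sqrt{1+|\lambda|d})$ under hypotheses weaker than (1). Its proof uses the Cauchy–Schwarz inequality and one algebraic identity for the function $z/(1+z)$. It needs no Fourier basis, information inequality, concentration bound or oracle simulation, and it invokes no outside result.

Theorem 2 gives a matching upper bound. Together, the theorems show that Yang's Statement holds, with its original constant, for $\lambda\le 899(\log d)^2/d$, and fails once $\lambda$ exceeds a larger constant multiple of $(\log d)^2/d$. We know of no earlier source for the counterexample or for the dependence on $\lambda$.

Several ideas come from earlier work.

- The three-step potential argument follows [Y01, Y03]. Running the learner on replies that ignore the target goes back to [K93, BFJ+94].
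- Szörényi [S09] replaced Fourier analysis by Cauchy–Schwarz applied to a sum of concepts.
- Adding up per-sample divergences, averaged over the targets, is a standard method for learning under communication constraints [S14, ACL+20].
- Our potential is an affine function of the triangular discrimination, or Le Cam divergence (see [T00]). The first part of the proof of Lemma 2 is in effect an approximate chain rule for it. Up to constants, that rule is equivalent to the known one for squared Hellinger distance ([J09], [FHQR24, Lemma D.2]). We derive what we need directly.
- The upper bound exploits the fact that rare events are cheap to estimate, which also motivates the oracle of [FGR+17].

### 1.4 Organization of the Rest of the Paper

Section 2 fixes the model. Section 3 contains the whole proof of the lower bound. Section 4 gives the matching construction and locates the error in [Y03]. Section 5 lists some remaining questions.

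## 2 Notations and Definitions

### 2.1 Learning Concepts

Logarithms are to base $e$. Fix a distribution $D$ on a finite set $\Sigma$, and let $X\sim D$. For real functions on $\Sigma$ we write $\langle f,g\rangle=E[f(X)g(X)]$ and $\|f\|^2=\langle f,f\rangle$. A *concept* is a function $f:\Sigma\to\{-1,+1\}$.

A *hypothesis* is a function $h:\Sigma\to[-1,1]$, where $h(x)$ is the expected prediction on $x$. This allows randomized predictions. Its *error* against $f$ is $\frac12E|h(X)-f(X)|$. An algorithm learns a class $\mathcal F$ with *accuracy* $\epsilon$ and *confidence* $\delta$ if, for every target in $\mathcal F$, its hypothesis has error at most $\epsilon$ with probability at least $1-\delta$.

**Definition 1 (SQ-Dimension [Y01, Y03]).** The *SQ-dimension* of $\mathcal F$ at correlation $\lambda\le1/2$ is the largest $d$ for which some $f_1,\dots,f_d\in\mathcal F$ satisfy

$$|\langle f_i,f_j\rangle-\lambda|\le 1/d^3\qquad\text{for all } i\ne j.$$

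### 2.2 The Statistical Query Model

**Definition 2 (Honest SQ-Oracle [Y01]).** A query consists of a function $g:\Sigma\times\{-1,+1\}\to\{-1,+1\}$ and a positive integer $M$. When the target is $f$, the oracle draws fresh independent examples $X_1,\dots,X_M\sim D$ and returns the average of the values $g(X_l,f(X_l))$. An algorithm has *total sample count* at most $t$ if the integers $M$ in its queries always sum to at most $t$.

Algorithms may be randomized and adaptive, and their computation is unrestricted.

## 3 The Lower Bound: Uniform Concept Classes

**Theorem 1.** *Let $\mathcal F$ have SQ-dimension $d$ at correlation $\lambda$, and assume*

$$4\epsilon<1-\lambda-1/d^3\qquad\text{and}\qquad \delta+1/d\le 1/10. \tag{2}$$

*If an algorithm $A$ learns $\mathcal F$ from an honest SQ-oracle with accuracy $\epsilon$, confidence $\delta$ and total sample count $t$, then*

$$t\ \ge\ \frac{d}{10\sqrt{1+|\lambda|d}}.$$

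Fix $f_1,\dots,f_d$ as in Definition 1, and put $K=2\sqrt{1+|\lambda|d}$. We compare the run of $A$ on each target with a single reference run, using a quantity that we call the *total overlap*. The proof has three steps:

1. The total overlap starts at $d/2$.
2. Each sample lowers it by at most $2K$.
3. It ends at no more than $1+\delta d$.

### 3.1 A Single Query and the SQ-dimension

For real numbers $c_1,\dots,c_d$, expanding the square and using $(\sum_i|c_i|)^2\le d\sum_ic_i^2$ gives

$$\Big\|\sum_i c_if_i\Big\|^2\le(1-\lambda+1/d^2)\sum_ic_i^2+\lambda\Big(\sum_ic_i\Big)^2 .$$

By (2) we have $d\ge10$. Taking every $c_i=1$ shows that $\lambda\ge-(1+1/d^2)/(d-1)\ge-2/d$. Hence

$$\Big\|\sum_i c_if_i\Big\|^2\le 2\sum_ic_i^2+|\lambda|\Big(\sum_ic_i\Big)^2 . \tag{3}$$

**Lemma 1 (One Event).** *Let $G\subseteq\Sigma\times\{-1,+1\}$, let $p_i=\Pr[(X,f_i(X))\in G]$, and let $p=\frac1d\sum_ip_i$. If $p>0$, then*

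$$\sum_{i=1}^d\frac{(p_i-p)^2}{p_i+p}\le K .$$

**Proof:** Write the indicator of $G$ as $a(x)+y\,\phi(x)$, where $y$ is the label. Then $\phi$ takes values in $\{0,\pm\frac12\}$, and $a\ge|\phi|=2\phi^2$. With $\bar f=\frac1d\sum_if_i$, we get

$$p=E[a(X)]+\langle\phi,\bar f\rangle\ \ge\ 2\|\phi\|^2-\|\phi\|\,\|\bar f\| .$$

Put $c_i=p_i-p=\langle\phi,f_i-\bar f\rangle$ and $V=\sum_ic_i^2$. The $c_i$ sum to zero, so (3) gives

$$V=\Big\langle\phi,\sum_ic_if_i\Big\rangle\le\|\phi\|\sqrt{2V},\qquad\text{that is,}\qquad V\le2\|\phi\|^2 .$$

If $\|\phi\|\ge\|\bar f\|$, then $p\ge\|\phi\|^2$, and the sum in the lemma is at most $V/p\le2\le K$.

Otherwise, since $|c_i|\le p_i+p$, the sum is at most

$$\sum_i|c_i|\le\sqrt{dV}\le\sqrt{2d}\,\|\bar f\|\le\sqrt{4+2|\lambda|d}\le K .$$

Here we used $\|\bar f\|^2\le 2/d+|\lambda|$, which is again (3). ∎

### 3.2 Two Lemmas About the Total Overlap

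A query $(g,M)$ can be replaced by $M$ queries $(g,1)$. By padding and truncating, we may thus assume that on every sequence of replies, $A$ makes exactly $t$ one-sample queries and then outputs a hypothesis.

For the current query $g$ and a reply $b\in\{-1,+1\}$, let

$$p_i(b)=\Pr[g(X,f_i(X))=b],\qquad p(b)=\frac1d\sum_ip_i(b).$$

In the *reference run*, each query is answered by $b$ with probability $p(b)$. Until the end of Section 3.3, probabilities and expectations refer to this run, including the coins of $A$.

Let $L_k^i$ be the product of the ratios $p_i(b)/p(b)$ over the first $k$ queries and their replies. Since $p(b)=0$ forces $p_i(b)=0$, each ratio has conditional mean $1$. Moreover, for fixed coins, multiplying the reference probability of a reply sequence by $L_t^i$ gives its probability under the target $f_i$. So an event $S$ has probability $E[L_t^i\mathbf 1_S]$ when the target is $f_i$.

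**Definition 3 (Total Overlap).** Let $w(z)=z/(1+z)$. The *total overlap* after $k$ queries is

$$W_k=\sum_{i=1}^dE[w(L_k^i)].$$

Since $L_0^i=1$, we have $W_0=d/2$.

**Lemma 2 (One Step).** *For $0\le k<t$, we have $W_k-W_{k+1}\le2K$.*

**Proof:** For all $L,r\ge0$,

$$w(L)-w(Lr)+\frac{L(r-1)}{(1+L)^2}=\frac{L^2(r-1)^2}{(1+L)^2(1+Lr)}\le\frac{(r-1)^2}{r+1}, \tag{4}$$

where the inequality holds because $(1+L)^2(1+Lr)\ge L^2(1+r)$.

Condition on the coins of $A$ and the first $k$ replies. This fixes $L_k^i$ and the next query. Apply (4) with $L=L_k^i$ and $r=p_i(b)/p(b)$, and average over the next reply $b$. The term linear in $r-1$ vanishes. So the expected decrease of $w(L^i_k)$ is at most

$$\sum_{b:\,p(b)>0}\frac{(p_i(b)-p(b))^2}{p_i(b)+p(b)} .$$

Now sum over $i$. By Lemma 1, each of the two replies contributes at most $K$. Averaging over the conditioning finishes the proof. ∎

**Lemma 3 (Final Overlap).** *We have $W_t\le1+\delta d$.*

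**Proof:** Let $S_i$ be the event that the hypothesis has error at most $\epsilon$ against $f_i$. For $i\ne j$, the concepts $f_i$ and $f_j$ disagree on a set of $D$-measure at least $(1-\lambda-1/d^3)/2>2\epsilon$. By the triangle inequality, the events $S_i$ are disjoint. Since $w(z)\le\min\{1,z\}$,

$$E[w(L_t^i)]\le\Pr[S_i]+E[L_t^i\mathbf 1_{S_i^c}]\le\Pr[S_i]+\delta .$$

Summing over $i$ gives the claim. ∎

### 3.3 Proof of Theorem 1

**Proof:** By Lemmas 2 and 3 and assumption (2),

$$4t\sqrt{1+|\lambda|d}=2Kt\ \ge\ W_0-W_t\ \ge\ d\Big(\frac12-\delta-\frac1d\Big)\ \ge\ \frac{2d}5 . \qquad ∎$$

### 3.4 Remarks

The proof treats biased and unbiased queries alike because the right side of (4) stays bounded as $r\to0$. The corresponding term for the KL-divergence, $r-1-\log r$, does not.

The slack $1/d^3$ in Definition 1 is more than we need. For $\lambda\ge0$, inequality (3) holds with slack $1/d$. Theorem 1 then holds with $1/d$ in place of $1/d^3$ in both Definition 1 and (2).

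## 4 The Upper Bound: A Matching Concept Class

**Theorem 2.** *Let $d=2^m$ with $m\ge1$, and let $0\le\lambda\le1/2$. There are a distribution $D$ and a class of $d$ concepts in which every pair has correlation exactly $\lambda$, with the following property. For every $\delta\in(0,1)$, the class can be learned from an honest SQ-oracle with accuracy $0$, confidence $\delta$ and total sample count at most*

$$\frac{5000}{\delta}\cdot\frac{d}{\sqrt{1+\lambda d}} .$$

We index the concepts by strings $v\in\{-1,+1\}^m$. On one kind of example, a label $-1$ is rare, and it reveals a bit of $v$. These examples disturb the correlations slightly. A second kind of example cancels the disturbance exactly.

### 4.1 The Construction

At *level* $j\in\{1,\dots,m\}$, we group the strings $v$ into *blocks* according to their first $j-1$ bits. Each block has size $n=d/2^{j-1}\ge2$. Let $u$ be the positive root of

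$$(\sqrt\lambda+u)^2+(n-1)u^2=1,$$

and put $\beta=(\sqrt\lambda+u)^2$ and $\rho=u/(\sqrt\lambda+u)$. These numbers depend on $j$. Both $\beta$ and $\rho$ lie in $(0,1]$, and

$$\beta(1-\rho)^2=\lambda,\qquad \beta\rho^2=u^2=\frac{1-\beta}{n-1}. \tag{5}$$

An example is a triple $x=(j,s,y)$. Here $j$ is a level, $s$ assigns a value $s_B\in\{-1,0,+1\}$ to each block $B$ of that level, and $y$ assigns a sign $y_v$ to each string $v$. The concepts are

$$f_v(j,s,y)=y_v .$$

To sample from $D$, first choose the level $j$ with probability $\pi_j$ proportional to $1/j^2$, so that $\pi_j\ge1/(2j^2)$. Then draw one of two kinds of example.

- **A revealing example, with probability $\beta$.** Choose the $s_B$ to be independent uniform signs. Given $s$, choose the $y_v$ independently. If $v\in B$ and $v_j=s_B$, then $y_v=-1$ with probability $\rho$. In all other cases $y_v=+1$.

- **A cancelling example, with probability $1-\beta$.** Set every $s_B=0$. Independently for each block $B$, choose $(z_v)_{v\in B}$ uniformly among the sign vectors with sum zero. Set $y_v=v_jz_v$.

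**Lemma 4 (Uniform Correlation).** *For $v\ne v'$, we have $\langle f_v,f_{v'}\rangle=\lambda$.*

**Proof:** Condition on the level $j$. Let $\sigma=v_jv'_j$ if $v$ and $v'$ share a block, and let $\sigma=0$ otherwise.

For a revealing example and $v\in B$, we have $E[y_v\mid s]=1-\rho-\rho v_js_B$. Hence $E[y_vy_{v'}]=(1-\rho)^2+\rho^2\sigma$.

For a cancelling example, each $z_v$ has mean zero, and two coordinates in the same block have correlation $-1/(n-1)$. Hence $E[y_vy_{v'}]=-\sigma/(n-1)$.

By (5), the correlation at level $j$ is

$$\beta(1-\rho)^2+\sigma\Big(\beta\rho^2-\frac{1-\beta}{n-1}\Big)=\lambda . \qquad ∎$$

The class has exactly $d$ members, so its SQ-dimension at correlation $\lambda$ is $d$.

### 4.2 Proof of Theorem 2

**Proof:** The learner finds the bits of the target's index $v$ in order. Once it has $v_1,\dots,v_{j-1}$, it knows the level-$j$ block $B$ that contains $v$. For $b\in\{-1,+1\}$, let $g_b$ be the query

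> "Is the level equal to $j$, with $s_B=b$ and label $-1$?"

The answer is never "yes" if $b\ne v_j$. If $b=v_j$, it is "yes" with probability $\pi_j\beta\rho/2$. The learner alternates between $(g_{+1},1)$ and $(g_{-1},1)$ until it receives a "yes". This determines $v_j$ without error, using at most $4/(\pi_j\beta\rho)$ samples in expectation.

Since $2\sqrt\lambda\le\sqrt n$, the equation for $u$ gives

$$\tfrac12\le1-\lambda=nu^2+2\sqrt\lambda\,u\le(u\sqrt n)^2+u\sqrt n .$$

Thus $u\ge1/(3\sqrt n)$. Using $n\le d$, we obtain

$$\beta\rho=u^2+u\sqrt\lambda\ \ge\ \frac{1+\sqrt{\lambda d}}{9\sqrt{nd}}\ \ge\ \frac{2^{(j-1)/2}\sqrt{1+\lambda d}}{9d}.$$

The expected number of samples over all levels is therefore at most

$$\frac{72\,d}{\sqrt{1+\lambda d}}\sum_{j\ge1}j^2\,2^{-(j-1)/2}\ \le\ \frac{5000\,d}{\sqrt{1+\lambda d}},$$

because the series equals $(1+2^{-1/2})/(1-2^{-1/2})^3<68$. Stop the learner, with an arbitrary output, if it is about to exceed $1/\delta$ times this bound. By Markov's inequality this happens with probability at most $\delta$. Otherwise it outputs $f_v$. ∎

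### 4.3 Application to Yang's Statement

**Corollary 1.** *Let $d>200$.*

1. *Yang's Statement is true whenever $\lambda\le899(\log d)^2/d$. At $\lambda=0$, its bound improves to $d/10$.*
2. *It is false whenever $d$ is a power of two and $3\cdot10^{16}(\log d)^2/d\le\lambda\le1/2$. In particular, it is false for $\lambda=1/2$ and $d=2^m$ with $m\ge70$.*

**Proof:** The right side of (1) is at most $1-\langle f_1,f_2\rangle\le2$. So (1) gives $\delta+1/d\le1/12$, and it clearly gives $4\epsilon<1-\lambda-1/d^3$. Theorem 1 therefore applies. Since $\lambda\ge-2/d$, in the first range we have $10\sqrt{1+|\lambda|d}\le300\log d$.

For the second part, take $\epsilon=0$ and $\delta=1/100$. Then (1) holds, as its left side is below $0.36$. The learner of Theorem 2 has total sample count at most $5\cdot10^5\,d/\sqrt{1+\lambda d}$. This is less than $d/(300\log d)$, because $\sqrt{\lambda d}>1.5\cdot10^8\log d$. ∎

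We have not tried to optimize these constants.

### 4.4 Why the Earlier Argument Does Not Work

The gap lies in the treatment of "bad" queries in [Y03, Section 3.5.2]. There a biased query $(g,M)$ is made nearly unbiased by replacing its value with a constant on a random half of the examples. A "semi-honest" oracle samples until it has $M$ examples from the other half, subject to a cap. It reports the average together with the number $M'$ of examples drawn. The divergence bound for unbiased queries [Y03, Lemma 8] is then applied to this reply, on the grounds that the distribution of $M'$ does not depend on the target.

However, $M'$ does depend on the examples, so conditioning on it changes their distribution. Unless the cap is reached, exactly $M'-M$ of the values are known constants. Subtracting them recovers the reply to the original biased query, and the bound for unbiased queries does not apply to that reply. For the queries $g_b$ of Section 4.2, a "yes" is possible under some targets and impossible under others. The all-pair KL-divergence of the reply is thus infinite, with or without the simulation.

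## 5 Conclusion and Future Work

For $d$ a power of two, $0\le\lambda\le1/2$, and small constant $\epsilon$ and $\delta$, the best lower bound that follows from the SQ-dimension alone is $\Theta(d/\sqrt{1+\lambda d})$. In particular, the $\Omega(d)$ bound conjectured in [Y03] holds exactly when $\lambda=O(1/d)$, and the order $\sqrt d$ in [Y01] cannot be improved for constant $\lambda>0$. We leave two questions.

- **Small Advantage.** What is the tight bound when the learner need only slightly outperform the best hypothesis available without queries?
- **Natural Classes.** The class in Section 4 was built for the purpose. Does any commonly studied uniformly correlated class allow a similar saving?
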